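# CENTRAL LIMIT THEOREMS FOR STOCHASTIC DAMPING HAMILTONIAN SYSTEMS. THE SHARP LOGARITHMIC MOMENT.

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far one can improve the covariance inequality on which Cattiaux, León and Prieur base their estimation of the invariant density. Suppose that the damping is bounded and uniformly positive, and that the confining force has order $|x|^{k-1}$ with $1\le k<2$ (and is strong enough if $k=1$). We prove a covariance inequality that gives the central limit theorem for every observable in $\mathbb L^2(\log \mathbb L)^{2/k-1}$. Our main result is that this exponent is optimal. In dimension $d\ge2$, for every constant, symmetric, positive definite and non-scalar damping matrix, we construct such a potential and a function of the positions that has all smaller logarithmic moments but violates the theorem. For $k\ge2$ no logarithm is needed, provided the divergence of the friction is bounded below. We also give an explicit, exponentially mixing system with one particle, a velocity dependent damping and a force of irregular growth, for which square integrability is not enough.

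*MSC 2020:* 60F05, 60H10, 62M05, 35Q84.

*Keywords:* hypoelliptic diffusion, covariance inequality, invariant density, hypocoercivity, partial observations.

## 1. INTRODUCTION.

Consider the solution $Z_t=(X_t,Y_t)\in\mathbb R^{2d}$ of
$$dX_t=Y_t\,dt,\qquad dY_t=\sqrt2\,dB_t-\big(c(X_t,Y_t)Y_t+\nabla V(X_t)\big)dt, \tag{1.1}$$
where $B$ is a Brownian motion. Any other constant noise level reduces to $\sqrt2$ by scaling. Unless a starting point is specified, $Z$ is stationary with marginal law $\mu$.

Cattiaux, León and Prieur (2014) proved a central limit theorem (CLT) for kernel estimators of the density of $\mu$, computed from sampled positions. They control the dependence at long range by their Proposition 2.6,
$$|\mathrm{Cov}(f(Z_0),g(Z_t))|\le Ke^{-\alpha t}\|f\|_\infty\|g\|_\infty . \tag{1.2}$$
Their Remark 2.5 recalls that, for a constant scalar damping and suitable potentials, the theorem of Villani (2009) allows $\mathbb L^2$ norms instead. The difference matters for observables that are large on a small set, such as the normalized indicator of a rare event. We ask which norms are needed in general. In particular, for a sampling step $h>0$, which moment of $f$ guarantees that
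$$S_n(f)=n^{-1/2}\sum_{i=1}^n\big(f(Z_{ih})-\mu(f)\big)$$
is asymptotically normal?

The answer is given by Theorems 3.1 and 3.3. Over the systems with a potential of order $|x|^k$, $1\le k<2$, in the sense of Hypothesis $\mathcal H(k)$ below, and in any dimension $d\geq 2$, the condition
$$\int f^2\log^s(e+|f|)\,d\mu<\infty$$
is sufficient for the CLT **if and only if $s\ge 2/k-1$**. The counterexamples need only two particles with unequal constant friction coefficients, which may be arbitrarily close, and only the positions are observed. Theorem 3.4 shows, by a different construction, that $s=0$ can fail for a single particle under the hypotheses of Cattiaux et al.

Let us compare with earlier work. Exponential mixing is due to Wu (2001); see also Bakry, Cattiaux and Guillin (2008). Combined with Doukhan, Massart and Rio (1994), it gives the CLT for $s=1$. As far as we know this was the best moment condition available in our setting, and Theorem 3.1 improves it for $k>1$. It is known that abstract geometrically ergodic Markov chains may fail the CLT in $\mathbb L^2$, or have no $\mathbb L^2$ spectral gap: see Bradley (1983), Häggström (2005), and Kontoyiannis and Meyn (2012). For kinetic equations without an explicit invariant measure, the results we know are positive. Monmarché (2025), using Huang, Kopfer and Ren (2025), obtains exponential $\mathbb L^2$ decay for Lipschitz drifts that contract at large distances. Dietert (2023) and Monmarché and Wang (2023) give other sufficient conditions.

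The idea of the main construction is that unequal frictions give the two particles unequal temperatures. The level sets of the invariant density then differ from those of $V$, so a force can point towards the origin and still push the system outwards across a level set of the density. This creates long plateaus in the tail of $\mu$. Related effects are familiar in physics, namely the blowtorch of Landauer (1975) and the flat parts of nonequilibrium potentials in Graham and Tél (1986).

Section 2 collects the properties of the model, and Section 3 states the results. Section 4 gives a criterion for the failure of the CLT. The last three sections contain the proofs.

## 2. THE MODEL AND SOME ESTIMATES.

We write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\check g(x,y)=g(x,-y)$. For a signed measure, $\|\cdot\|$ is the total mass of its variation. The letters $K$ and $\kappa$ denote large and small positive constants that may change from line to line. The semigroup is $P_t$, the generator is
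$$L=\Delta_y+y\cdot\nabla_x-(cy+\nabla V)\cdot\nabla_y,$$
and $L^\dagger$ is its adjoint for the Lebesgue measure.

### 2.1. Long time behavior.

**Hypothesis $\mathcal H(k)$**, for $k\ge1$. The coefficients are smooth, and there are positive constants $a,A,\underline c,\bar c$ such that:

- (i) $x\cdot\nabla V(x)\ge a|x|^k-A$ and $|\nabla V(x)|\le A\langle x\rangle^{k-1}$;
- (ii) $\xi\cdot c(z)\xi\ge\underline c|\xi|^2$ and $|c(z)\xi|\le\bar c|\xi|$ for all $z,\xi$;
- (iii) if $k=1$, then $a>4d/\underline c+\bar c^2$.

This implies Hypothesis $\mathcal H_1$ of Cattiaux et al. Put
$$\gamma=\tfrac2k-1,\qquad m=k\wedge2,\qquad E=\langle x\rangle^k+|y|^2,\qquad D=\langle x\rangle^{k+m-2}+|y|^2 .$$
As in Wu (2001), we use a perturbed energy,
$$G=V(x)-V(0)+\tfrac12|y|^2+\epsilon\langle x\rangle^{m-2}x\cdot y+K_0 .$$
The Jacobian of $\langle x\rangle^{m-2}x$ has norm at most one, so
$$LG\le d-(\underline c-\epsilon)|y|^2+\epsilon\bar c\langle x\rangle^{m-1}|y|-\epsilon\langle x\rangle^{m-2}(a|x|^k-A).$$
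Take $\epsilon=\underline c/4$ if $k=1$, take $\epsilon$ small otherwise, and take $K_0$ large. Young's inequality then gives
$$1\le G\asymp E,\qquad |LG|+|\nabla_yG|^2\le KD,\qquad LG\le-\kappa D\ \text{ outside a ball}. \tag{2.1}$$

**Proposition 2.2.** *Under $\mathcal H(k)$ there is a unique invariant probability $\mu$, and*
$$\mu(e^{\theta E})\le K,\qquad \int\|P_t(z,\cdot)-\mu\|\,\mu(dz)\le Ke^{-\alpha t}.$$
*If $k<2$, then also*
$$\|P_t(z,\cdot)-\mu\|\le K\exp\big(KE(z)^\gamma-\alpha t\big). \tag{2.3}$$
*The positive constants $K,\theta,\alpha$ depend only on $d,k,a,A,\underline c,\bar c$.*

*Proof.* Let $r=1$, or $r=\gamma$ when $k<2$. In both cases $G^{r-1}D\ge\kappa$. For small $\theta_0$, (2.1) shows that $\Psi=\exp(\theta_0G^r)$ satisfies $L\Psi\le-\kappa\Psi+K$. Hence there is no explosion, and $\mu(\Psi)\le K$ for any invariant probability $\mu$.

Let $\Pi_z$ be the Gaussian law at time 1 of the system with $c=0$ and $V=0$. For $z$ in a fixed ball, the density of $\Pi_z$ is bounded below on the unit ball. By Girsanov's formula, the relative entropy of $\Pi_z$ with respect to $P_1(z,\cdot)$ is bounded above. Therefore $P_1(z,S)\ge\kappa$ whenever $S$ covers at least half of the unit ball.

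Given $z,z'$ in the fixed ball, apply this to the set where the density of $P_1(z,\cdot)$ is below that of $P_1(z',\cdot)$, or to its complement. We get $\|P_1(z,\cdot)-P_1(z',\cdot)\|\le2-\kappa$.

By Harris' theorem (see Hairer, Mattingly and Scheutzow (2011), Theorem 1.5), the Lyapunov inequality and this overlap bound imply $\|P_t(z,\cdot)-\mu\|\le K\Psi(z)e^{-\alpha t}$, with constants determined by those two inequalities. ∎

### 2.2. Local properties, a comparison principle.

By hypoellipticity (Cattiaux et al. (2014), Section 2.2), $\mu$ has a smooth density $p$, and $P_tf$ is smooth for bounded $f$ and $t>0$. The system is controllable, so $p>0$ by the strong maximum principle.

**Lemma 2.4.** *Assume $\mathcal H(k)$, and let $q>0$ be smooth.*

*(a) If $L^\dagger q<0$ outside a compact set, then $p\le Kq$.*

*(b) If $L^\dagger q>0$ outside a compact set and $q$ has all polynomial moments, then $q\le Kp$.*

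*Proof.* Put $r=q/p$. Since $L^\dagger p=0$, every smooth $\psi$ satisfies
$$L^\dagger(p\,\psi(r))=\psi'(r)L^\dagger q+p\,\psi''(r)|\nabla_yr|^2 .$$
For (a), take $r_0>0$ below the minimum of $r$ on the compact set. Take $\psi$ concave, with $\psi'>0$ on $[0,r_0)$ and $\psi'=0$ afterwards. Both terms on the right are then nonpositive. Integrate against cut-off functions $\zeta_n=\zeta(\cdot/n)$. The left side gives $\int p\,\psi(r)L\zeta_n$, which tends to 0 because $p$ has all moments. Thus both terms vanish identically, and $r\ge r_0$ everywhere.

For (b), take $r_0$ above the maximum of $r$ on the compact set. Take $\psi$ convex and zero on $[0,r_0]$, with $0<\psi'\le1$ afterwards, and argue in the same way. ∎

## 3. THE SHARP MOMENT CONDITION. MAIN RESULTS.

Let $Q_f$ be the decreasing rearrangement of $|f|$ under $\mu$. For $s\ge0$, define the Lorentz norm
$$N_s(f)=\Big(\int_0^1Q_f(u)^2\log^s(e/u)\,du\Big)^{1/2}.$$
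It is finite exactly when $\mu(f^2\log^s(e+|f|))<\infty$. For one implication, use $Q_f(u)\le\|f\|_2u^{-1/2}$. For the other, split the integral according to whether $Q_f(u)\le u^{-1/4}$.

**Theorem 3.1.** *Assume $\mathcal H(k)$, and fix $h>0$.*

*(a) If $1\le k<2$, then*
$$\sum_{i\ge0}\int|f|\,|P_{ih}f-\mu(f)|\,d\mu\le K(1+h^{-1})\,N_{2/k-1}(f)^2. \tag{3.2}$$
*Whenever the right side is finite, $S_n(f)$ converges in law to a centered, possibly degenerate, Gaussian variable.*

*(b) If $k\ge2$ and $\mathrm{div}_y(c(x,y)y)$ is bounded below, then $\|P_tf-\mu(f)\|_2\le Ke^{-\alpha t}\|f\|_2$, and the CLT holds for all $f\in\mathbb L^2(\mu)$.*

**Theorem 3.3.** *Let $d\ge2$ and $1\le k<2$. Let $c\equiv C$ be a symmetric positive definite matrix that is not a multiple of the identity. There is a potential $V$ for which $\mathcal H(k)$ and the following statements hold.*

*(a) There are sets $A_j\subset\mathbb R^d$ with $m_j=\mathbb P(X_0\in A_j)\to0$ such that*
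$$\mathbb P\big(X_t\in A_j\text{ for all }t\le t_j\ \big|\ X_0\in A_j\big)\to1,\qquad t_j=\frac{(\log(1/m_j))^{2/k-1}}{(\log\log(1/m_j))^4}.$$

*(b) For every $h>0$ there is a function $f$ of the position alone, with $N_s(f)<\infty$ for all $0\le s<2/k-1$, such that $(S_n(f))_n$ is not tight.*

*If $k=1$, all derivatives of $V$ of positive order are bounded.*

**Theorem 3.4.** *For $d=1$, there are a smooth $V$ with $|V''|\le1/4$ and $V'(x)\to\pm\infty$ as $x\to\pm\infty$, and a smooth bounded damping $c(x,y)\ge1/2$, with the following properties. Inequality (1.2) holds, but the norm of $P_t-\mu$ on $\mathbb L^2(\mu)$ equals 1 for every $t$. For every $h>0$ there is $f\in\mathbb L^2(\mu)$ such that $(S_n(f))_n$ is not tight.*

**Remark 3.5.** Under $\mathcal H(k)$ with $k<2$, and at a fixed step $h$, (3.2) bounds the asymptotic variance of the empirical frequency of a set of probability $\varepsilon$ by $K\varepsilon\log^{\gamma}(e/\varepsilon)$. The sets $A_j$ attain this bound up to a power of $\log\log(1/\varepsilon)$, by the proof of Lemma 4.1. They also show that the maximal correlation between $X_0$ and $X_t$ equals 1 at every lag. These sets go to infinity, so there is no conflict with the CLT of Cattiaux et al. at a fixed point.

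**Remark 3.6.** The potential in Theorem 3.3 depends on $C$, and we claim no bound on its Hessian when $k>1$. For $k=1$, and in Theorem 3.4, the potential satisfies Villani's assumptions, so a constant scalar damping would restore $\mathbb L^2$ decay. The force in Theorem 3.4 has no fixed order of growth, and we do not determine the optimal moment for $d=1$.

## 4. A CRITERION FOR THE FAILURE OF THE CENTRAL LIMIT THEOREM.

**Lemma 4.1.** *Assume (1.2). Let $0\le u_j\le1$, with $m_j=\mu(u_j)\to0$, and let $t_j\to\infty$. Suppose that*
$$\mathbb E[u_j(Z_0)u_j(Z_t)]\ge\kappa m_j\qquad\text{for all }t\le t_j.$$
*Let $\lambda_j>0$ be such that $\lambda_j^2m_j$ is bounded and $\lambda_j^2m_jt_j\to\infty$. Then for every $h>0$ there is $(a_j)\in\ell^1$ such that $S_n(\sum_ja_j\lambda_ju_j)$ is not tight.*

*Proof.* By the CLT for bounded, exponentially mixing sequences, $S_n(u_j)$ converges to a Gaussian law with variance
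$$\sigma_j^2=\sum_{i\in\mathbb Z}\mathrm{Cov}(u_j(Z_0),u_j(Z_{|i|h})).$$
For large $j$, the terms with $|i|h\le t_j$ are at least $\kappa m_j/2$. The other terms are at least $-\min(m_j^2,Ke^{-\alpha|i|h})$, and these lower bounds sum to $o(m_j)$. Hence $\sigma_j^2\ge\kappa m_jt_j/(4h)$ for large $j$, and $\lambda_j\sigma_j\to\infty$.

The maps $(a_j)\mapsto S_n(\sum a_j\lambda_ju_j)$ are linear and continuous from $\ell^1$ to the space of random variables with convergence in probability. Suppose that they were pointwise bounded, that is, tight for every $(a_j)$. The Banach–Steinhaus theorem would make them equicontinuous. The whole family $(S_n(\lambda_ju_j))_{n,j}$ would then be tight, which contradicts $\lambda_j\sigma_j\to\infty$. ∎

## 5. PROOF OF THEOREM 3.1.

We use the criterion of Dedecker and Rio (2000). For a stationary ergodic chain with kernel $P$ and a centered $f\in\mathbb L^2$, the CLT holds if $\sum_i\|fP^if\|_1<\infty$. It therefore suffices to prove the two inequalities.

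**Part (a).** We use rearrangements as in Rio (2000), while keeping track of the starting point. Let $\omega_i(z)=\|P_{ih}(z,\cdot)-\mu\|^{1/2}$. By the Cauchy–Schwarz inequality,
$$|f|\,|P_{ih}f-\mu(f)|\le\omega_i|f|\big(P_{ih}f^2+\mu(f^2)\big)^{1/2}\le\tfrac12\omega_i\big(f^2+P_{ih}f^2+\mu(f^2)\big).$$
After integration, each of the three products has the form $\mathbb E[\omega_i(Z)f^2(Z')]$, where $Z$ and $Z'$ both have law $\mu$. By the Hardy–Littlewood inequality, each is at most $\int_0^1Q_{\omega_i}Q_f^2$.

Proposition 2.2 gives $Q_E(u)\le K\log(e/u)$, and then
$$Q_{\omega_i}(u)\le K\min\big(1,\exp(K\log^\gamma(e/u)-\alpha ih/2)\big).$$
The sum over $i$ is at most $K(1+h^{-1})\log^\gamma(e/u)$. This proves (3.2).

**Part (b).** We prove hyperboundedness, a route used for Hamiltonian systems by Wang (2017). Here $D\asymp G$.

*Step 1: a lower bound on $p$.* For smooth $g$,
$$(L^\dagger\check g)^{\vee}=Lg+(c+\check c)y\cdot\nabla_yg+(\mathrm{div}_y(cy))^{\vee}g .$$
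For $g=e^{-\beta G}$, the right side divided by $g$ is at least
$$-\beta LG+\beta^2|\nabla_yG|^2-2\beta\bar c|y||\nabla_yG|-K\ \ge\ -\beta LG-\bar c^2|y|^2-K.$$
For large $\beta$ this is positive outside a ball. Lemma 2.4(b) gives $p\ge\kappa e^{-KG}$.

*Step 2: a pointwise bound.* Fix $z=(x,y)$, and let
$$\mathcal Q_r=\{(t,x',y'):\ 1-r^2<t\le1,\ |x'-x-(1-t)y|<r^3,\ |y'-y|<r\}.$$
After scaling, the local boundedness theorem of Golse, Imbert, Mouhot and Vasseur (2019) reads as follows. If $u\ge0$ solves $\partial_tu-y\cdot\nabla_xu=\Delta_yu+b\cdot\nabla_yu$ in $\mathcal Q_r$, and $r|b|\le1$ there, then
$$u(1,z)^2\le K_d\,r^{-4d-2}\int_{\mathcal Q_r}u^2.$$
Apply this to $u=P_tf$ with $f\geq0$ bounded and $r=\kappa/G(z)$. With Step 1 we get $P_1f\le Ke^{KG}\|f\|_2$. Jensen's inequality then gives, for every $q\ge2$,
$$|P_1f|\le Ke^{KG/q}\|f\|_q,$$
with $K$ independent of $q$.

*Step 3: conclusion.* We have $LG\le-2\alpha G+K$ and $|\nabla_yG|^2\le KG$. Let $\theta$ be small, and put $\theta_s=\theta e^{-\alpha(t-s)}$. Then $(\partial_s+L)e^{\theta_sG}\le K\theta_se^{\theta_sG}$ for $s\le t$, so
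$$P_te^{\theta G}\le K\exp(\theta e^{-\alpha t}G).$$
Choose $q$ large and then $t$ large. By Step 2 and Proposition 2.2, $P_{1+t}$ is bounded from $\mathbb L^q$ to $\mathbb L^{2q}$.

On the other hand, $P_t-\mu$ decays exponentially from $\mathbb L^\infty$ to $\mathbb L^1$, and hence, by interpolation, from $\mathbb L^{2q}$ to $\mathbb L^q$. Composing the two bounds gives exponential decay on $\mathbb L^q$. Interpolation with $\mathbb L^1$ gives it on $\mathbb L^2$. ∎

## 6. PROOF OF THEOREM 3.3.

### 6.1. The potential.

After a rotation, $C$ is diagonal with entries $c_1<c_2$ in the first two places. Let $W$ be smooth and even, with $W(s)=|s|^k$ for $|s|\ge1$, and let $\Lambda$ be a large constant. It suffices to treat $d=2$. In higher dimension we add $\Lambda\sum_{i\ge3}W(x_i)$ to the potential, and the extra coordinates evolve independently.

Put
$$V_0=\Lambda\big(W(x_1)+W(x_2)\big),\qquad U=\Lambda\big(c_1W(x_1)+c_2W(x_2)\big),\qquad H_0=U+\tfrac12y\cdot Cy .$$
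Then $\nabla U=C\nabla V_0$. The system with potential $V_0$ consists of two independent Langevin particles. Its invariant law $\mu_0$ has density $p_0\propto e^{-H_0}$. Its stationary path law is unchanged when time and velocities are both reversed.

Far out on the ray through $(1,1/2)$, the ratios
$$\frac U{V_0}\qquad\text{and}\qquad\frac{\nabla V_0\cdot C\nabla V_0}{|\nabla V_0|^2}$$
are weighted means of $c_1$ and $c_2$. The relative weight of $c_2$ is $2^{-k}$ in the first and $2^{-(2k-2)}$ in the second. Since $k<2$ and $c_1<c_2$, the second mean is strictly larger.

Hence there are $\nu>0$, $\varepsilon\in(0,1)$ and a narrow open cone $\mathcal C$ around this ray, all independent of $\Lambda$, such that far out in $\mathcal C$
$$\nu U\le(1-\varepsilon)V_0,\qquad \nu\,\nabla V_0\cdot C\nabla V_0\ge(1+\varepsilon)|\nabla V_0|^2. \tag{6.1}$$

Choose two successively narrower cones $\mathcal C'\supset\mathcal C''$ around the same ray. Let $\chi$ be smooth away from 0 and homogeneous of degree 0, with values in $[0,1]$, supported in $\mathcal C$ and equal to 1 on $\mathcal C'$. For large $w$, let $\varphi_w$ be smooth and supported in $[w,2w]$, with
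$$|\varphi_w'|\le1,\qquad\varphi_w'=1\ \text{ on }[w+1,5w/4],$$
and with higher derivatives bounded uniformly in $w$. For $w_1$ large and $w_{j+1}>4w_j$, define
$$V=V_0-\nu\chi\sum_j\varphi_{w_j}(U). \tag{6.2}$$

On the support of the perturbation, homogeneity and (6.1) give $x\cdot\nabla V\ge\varepsilon kV_0$. So for large $\Lambda$, $\mathcal H(k)$ holds with $a=\varepsilon\Lambda$, and its constants do not depend on the sequence $(w_j)$, whether finite or infinite. For $k=1$, all derivatives of positive order are bounded.

### 6.2. Plateaus in the tail of the invariant measure.

**Proposition 6.3.** *There are $\Lambda$ and $\eta>0$ with the following property. Given $w_1,\dots,w_{j-1}$, there is $N$ such that, for all sufficiently large $w=w_j$ and every choice of the later terms,*
$$w^{-N}e^{-w}\le\mu\big(U>(1+\eta)w\big)\le\mu(U>w)\le w^Ne^{-w}.$$

*Proof.* Let $V^\flat$ be the potential (6.2) with only its first $j-1$ terms. Let $\mu^\flat$ be its invariant law, with density $p^\flat$. The exponent $N$ may increase from line to line.

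**Step 1: the earlier perturbations have a polynomial effect.** We show that, for some $n$,
$$\kappa E^{-n}p_0\le p^\flat\le KE^np_0 . \tag{6.4}$$
In this step, $L$, $G$ and the constants refer to $V^\flat$. Put $\rho=Cy\cdot\nabla(V^\flat-V_0)$. This function is $O(|y|)$ and vanishes for large $|x|$. A direct computation gives
$$L^\dagger(p_0\check u)=p_0\,(Lu+\rho u)^{\vee}.$$

Consider the bounded function
$$\phi=-M\,G^{-3/2}|y|^2\,\frac{x\cdot y}{\langle x\rangle}.$$
The Jacobian of $x/\langle x\rangle$ is at least $\langle x\rangle^{-3}\mathrm{Id}$. Moreover $1+|y|^2\le D\le KG$ and $|\nabla V^\flat|\le KG^{1/2}$. Together with (2.1), these bounds yield
$$L\phi\le-\frac{M|y|^4}{\langle x\rangle^3G^{3/2}}+KM\frac DG,\qquad|\nabla_y\phi|^2\le\frac{KM^2}G .$$
Hence $u=G^ne^\phi$ satisfies, outside a ball,
$$\frac{Lu}u\le-\frac{M|y|^4}{\langle x\rangle^3G^{3/2}}+\Big(-\kappa n+K(M+M^2)+\frac{Kn^2}G\Big)\frac DG .$$

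Choose $M$ so that the first term is at most $-|\rho|$ when $|y|\ge1$. Then choose $n$ large. Outside a larger ball we obtain $Lu<-|\rho|u$, and consequently
$$L(1/u)\ge-Lu/u^2>|\rho|/u.$$
Lemma 2.4, applied to $p_0\check u$ and to $p_0/\check u$, proves (6.4).

**Step 2: the upper bound.** Run the systems with potentials $V$ and $V^\flat$ with the same noise, from the same point of law $\mu^\flat$. They agree until $U(X_t)$ reaches $w$. By (6.4), the probability that this happens before time $T=w^2$ is at most
$$\mu^\flat(U\ge w-1)+T\int_{\{U\ge w-1\}}|y\cdot\nabla U|\,d\mu^\flat\le w^Ne^{-w}.$$

The constants of Proposition 2.2 are the same for all potentials (6.2). So the semigroup of $V$ satisfies
$$\|\mu^\flat P_T-\mu\|\le2\mu^\flat(E>w/\theta)+Ke^{Kw^\gamma-\alpha T}\le Ke^{-w}.$$
It follows that
$$\|\mu-\mu^\flat\|\le w^Ne^{-w}. \tag{6.5}$$
With (6.4), this gives the upper bound of the proposition.

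**Step 3: motion on both sides of $\{U=w\}$.** Put
$$R=(w/\Lambda)^{1/k},\qquad F=w/R\ge\Lambda,\qquad \tau=\delta R/F,$$
$$\Sigma=\{(x,y):\ x\in\mathcal C'',\ w-2\le U(x)\le w-1,\ y\in[\Lambda,2\Lambda]^2\}.$$
We claim that for suitable $\delta,\eta,\Lambda$, all large $w$ and all $(x,y)\in\Sigma$, the following hold.

- (A) The $V$-process started at $(x,y)$ has $U(X_\tau)>(1+\eta)w$ with probability at least $1/2$.
- (B) With probability at least $1/2$, the $V_0$-process started at $(x,-y)$ has its position in $O=\{w/2\le U<w\}$ up to time $\tau$, and $H_0(Z_\tau)\le(1-\eta)w$.

In this step, $K$ and $\kappa$ do not depend on $\delta$, $\Lambda$ or $(w_j)$.

Both components of $g=\nabla V_0(x)$ are of order $F$. A ball around $x$ whose radius is a small fixed multiple of $R$ lies in $\mathcal C'\cap\{w/2\le U\le5w/4\}$. On this ball,
$$|\nabla V|\le KF,\qquad|\nabla^2V_0|\le KF/R,\qquad\nabla V=(\mathrm{Id}-\nu C)\nabla V_0\ \text{ where }U\ge w+1 .$$

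With $M_t=C^{-1}(\mathrm{Id}-e^{-tC})$, equation (1.1) reads
$$X_t-x=M_ty-\int_0^tM_{t-r}\nabla V(X_r)\,dr+\xi_t,\qquad\xi_t=\sqrt2\int_0^tM_{t-r}\,dB_r. \tag{6.6}$$
The process $\xi$ is the time integral of an Ornstein–Uhlenbeck process, so $\sup_{t>0}|\xi_t|/t$ is almost surely finite. Fix $n_0$ such that this supremum is at most $n_0$ with probability at least $3/4$, and work on that event.

Let $\ell(t)=(\Lambda+Ft)(t\wedge1)$, so that $\ell(t)\ge\Lambda t$. If $\Lambda\ge n_0$, then (6.6) gives $|X_t-x|\le K\ell(t)$ as long as $X$ stays in the ball. For large $w$ we have $\tau\ge1$ and $\ell(\tau)\le2\delta R$. So for small $\delta$ the position stays in the ball up to time $\tau$, and
$$U(X_t)-U(x)=Cg\cdot(X_t-x)+O(\delta F\ell(t)).$$

Suppose for a moment that $\nabla V$ in (6.6) is the constant $(\mathrm{Id}-\nu C)g$. The deterministic part of $Cg\cdot(X_t-x)$ is then
$$\sum_ig_iy_i(1-e^{-c_it})+\int_0^t\sum_ig_i^2(\nu c_i-1)(1-e^{-c_ir})\,dr. \tag{6.7}$$
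By (6.1), $\nu c_2>1$. Since $c_2>c_1$, (6.1) also shows that the integrand is at least $\varepsilon|g|^2(1-e^{-c_1r})$. Therefore (6.7) is at least $2\kappa_0F\ell(t)$, for some $\kappa_0>0$ independent of $\delta,\Lambda,w$.

Put $t_0=4/(\kappa_0\Lambda F)$. Let $t\in[t_0,\tau]$, and assume that $U(X_r)\ge w+1$ for $t_0<r<t$. There are three errors to account for:

- freezing the force on $[0,t_0]$ costs at most $KF^2t_0(t\wedge1)$;
- freezing it on $[t_0,t]$ costs at most $K\delta F^2t(t\wedge1)$;
- the noise contributes at most $KFn_0t$.

Their sum is at most $K(\Lambda^{-2}+\delta+n_0/\Lambda)F\ell(t)$. Taking $\delta$ small and then $\Lambda$ large, we get
$$U(X_t)\ge U(x)+\kappa_0F\ell(t)\ge w+2 .$$
The assumption is empty at $t=t_0$, so by continuity this inequality holds on all of $[t_0,\tau]$. Since $F\ell(\tau)\ge\delta w$, (A) follows with $\eta=\kappa_0\delta/2$.

For (B), the initial velocity is $-y$, and the force is $-g+O(\delta F)$ throughout. The same computation gives
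$$U(X_t)\le U(x)-\kappa_0F\ell(t)\qquad\text{for }t\le\tau.$$
In particular $U(X_\tau)\le(1-2\eta)w$. Also, $|Y_\tau|$ is at most $KF$ plus the norm of a Gaussian vector with bounded covariance, and $F^2=o(w)$ because $k<2$. This proves (B).

We now fix $\Lambda$, requiring in addition that $\Lambda^2\ge8\,\mathrm{tr}\,C/\kappa_0$.

**Step 4: the lower bound.** Define
$$\pi(z)=\mathbf 1_{\{H_0(z)\le(1-\eta)w\}}\ \mathbb P_z\big(X_t\in O\text{ for all }t\le\tau,\ Z_\tau\in\Sigma\big).$$
The potentials $V$, $V^\flat$ and $V_0$ agree on $O$, so $\pi$ is the same for the three systems. By time reversal and (B),
$$\mu_0(\pi)\ge\tfrac12\mu_0(\Sigma)\ge w^{-N}e^{-w}.$$
Since $E\le Kw$ on the support of $\pi$, (6.4) gives $\mu^\flat(\pi)\ge w^{-N}e^{-w}$.

The generator $L_0$ of the $V_0$-system satisfies $L_0e^{H_0}=(\mathrm{tr}\,C)e^{H_0}$. Moreover $H_0\ge w-2$ on $\Sigma$, and $\tau\le\delta w/\Lambda^2$. Markov's inequality yields
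$$\|\pi\|_\infty\le\exp(2-\eta w+\tau\,\mathrm{tr}\,C)\le e^{-\eta w/2}.$$

By stationarity and (6.5), for large $w$,
$$\mu(\Sigma)\ge\mu(\pi)\ge\mu^\flat(\pi)-\|\pi\|_\infty\|\mu-\mu^\flat\|\ge w^{-N}e^{-w}.$$
Finally, (A) gives $\mu(U>(1+\eta)w)\ge\mu(\Sigma)/2$. ∎

### 6.3. End of the proof.

Choose the $w_j$ inductively, so large that Proposition 6.3 holds with $N\le\log w_j$. Write $w=w_j$, and keep the notation $R,F$ of Step 3.

Over the interval $[w,(1+\eta)w]$, the function $r\mapsto\log\mu(U>r)$ decreases by at most $2\log^2w$. Divide this interval into $\lceil\log^3w\rceil$ equal parts. One part $[r,r']$ satisfies
$$\mu(U>r')\ge e^{-2/\log w}\,\mu(U>r).$$
Set $A_j=\{U>r\}$. Then $\log(1/m_j)\sim w$, and
$$t_j\asymp \frac{R}{F\log^4w},\qquad r'-r\asymp\frac{w}{\log^3w}.$$

By Proposition 2.2, $\mu(E>2w/\theta)=o(m_j)$. So given $X_0\in A_j$, with probability tending to one,
$$U(X_0)>r',\qquad|X_0|\le KR,\qquad|Y_0|\le K\sqrt w .$$
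Within distance $R$ of such a point, $|\nabla V|+|\nabla U|\le KF$. Until time $t_j$, or until the exit from this neighborhood, (6.6) gives
$$|X_t-X_0|\le K\sqrt w+KFt_j+O_{\mathbb P}(\sqrt{t_j})=o_{\mathbb P}(R/\log^3w).$$
With probability tending to one there is thus no exit, and $U$ changes by less than $r'-r$. This proves (a).

For (b), apply Lemma 4.1 to $u_j=\mathbf 1_{A_j}(x)$, for large $j$, with $\lambda_j^2=\log w_j/(m_jt_j)$. For every $0\le s<\gamma$,
$$N_s(\lambda_ju_j)^2\le Kw_j^{s-\gamma}\log^5w_j\to0 .$$
Since $(a_j)\in\ell^1$, the function given by the lemma has $N_s(f)<\infty$ for all these $s$. ∎

## 7. THE CASE OF ONE PARTICLE.

We prove Theorem 3.4. As in the lower bounds of Delattre, Gloter and Yoshida (2022), we prescribe the invariant density and solve for the damping. Our density is the sum of a background and of narrow streams, each carrying a constant flux down a steepening slope.

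Write $v=-y$ and $F=V'$. For a smooth function $\Phi(x,v)$, put
$$p=-\frac{\partial_v\Phi}v,\qquad q=\frac{-\partial_vp+\partial_x\Phi+Fp}v . \tag{7.1}$$
Both expressions are linear in $\Phi$. If $p>0$, direct substitution shows that $L^\dagger p=0$ for the damping $c=q/p$.

**Step 1: the potential.** Let $g_0$ be large, and let $f_j\uparrow\infty$ with $f_1$ large. Choose a smooth $F$ such that
$$|F'|\le\tfrac14,\qquad F(x)=\tfrac x{16}\ \text{ for }x\le32g_0,\qquad F\ge2g_0\ \text{ afterwards},\qquad F(+\infty)=+\infty.$$
We prescribe its shape on disjoint intervals $I_j=[a_j,b_j]\subset(32g_0,\infty)$. On $I_j$ we take $F\ge f_j$, with $F=f_j$ on the first and last unit subintervals. Reading leftwards from $b_j-2$, $F$ rises with slope $1/4$ until it reaches $f_j^3$, and afterwards it returns to $f_j$.

Let $I_j'$ be the part of this linear rise on which $f_j^2\le F\le f_j^3$. Since $F\ge4F|F'|$ on $I_j$, with equality on the rise,
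$$V(b_j)-V\ge2(F^2-f_j^2)\ \text{ on }I_j,\qquad V(b_j)-V\le3F^2\ \text{ on }I_j'. \tag{7.2}$$

Also choose a smooth $g\ge\max(g_0,F,-4F)$ with $|g'|\le1/4$ and $g=F$ on $[32g_0,\infty)$. To the left of $32g_0$, a symmetric mollification of $\max(g_0,x/16,-x/4)$ will do.

**Step 2: the background.** Let $\vartheta$ be smooth and nondecreasing, equal to 0 on $(-\infty,1/4]$ and to 1 on $[1/2,\infty)$. Set
$$\Phi_0=\exp\Big(-V-\tfrac12v^2\big(1+39\,\vartheta(v/g)\big)\Big),\qquad\beta=1+39\,\vartheta(v/g)+\tfrac{39}2\,\tfrac vg\,\vartheta'(v/g).$$
Then (7.1) gives $p_0=\beta\Phi_0$ and
$$\frac{q_0}{p_0}=\beta+\frac Fv\Big(1-\frac1\beta\Big)+\frac{39\,v^2g'\,\vartheta'(v/g)}{2g^2\beta}-\frac{\partial_v\beta}{v\beta}.$$
This ratio equals 1 for $v\le g/4$. For $v>g/4$ we have $-1\le F/v\le4$, so the first two terms sum to at least $\beta-1+1/\beta\ge1$. The third term is at most $1/8$ in absolute value, and the fourth is $O(g_0^{-2})$. Hence $3/4\le q_0/p_0\le K$.

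**Step 3: the streams.** Let $\psi\ge0$ be smooth, with $\psi'\ge-1$, $\psi(s)=-s$ for $s\le-1$, and $\psi(s)=41s^2$ for $s\ge1$. Let $\chi_j$ be a cut-off function supported in $I_j$ and equal to 1 on $[a_j+1,b_j-1]$, with derivative bounded uniformly in $j$. Put
$$\Phi_j=J_j\,\chi_j(x)\,\vartheta(v/4)\int_{v-F(x)}^\infty e^{-\psi(s)}ds,\qquad J_j=e^{-V(b_j)-41f_j^2}.$$
Define $p_j$ and $q_j$ by (7.1).

For $x\in[a_j+1,b_j-1]$ and $v\ge F/4$,
$$p_j=\frac{J_je^{-\psi(v-F)}}v,\qquad\frac{q_j}{p_j}=F'+\frac{F+\psi'(v-F)+1/v}v\in[\tfrac12,K].$$
For the lower bound, note that the last fraction is at least $(F-1)/(F+1)$ when $v\le F+1$, and at least 1 otherwise.

On the rest of the support of $\Phi_j$ we use the bound
$$|p_j|+|q_j|\le KJ_j(F+v)e^{-41(v-F)_+^2}.$$
There are two cases.

- If $1\le v\le F/4$, then $p_0\ge e^{-V-F^2/32}$, while $J_j\le e^{-V-2F^2}$ by (7.2).
- On the two end intervals, $F=f_j$. There $p_0\ge e^{-V-40f_j^2-40(v-f_j)_+^2}$, while $J_j\le e^{-V-41f_j^2}$.

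In both cases $|p_j|+|q_j|\le p_0/10$, provided $f_1$ is large.

Now set $p=\sum_{j\ge0}p_j$ and $c=\sum_{j\ge0}q_j/p$. The function $p$ is smooth, positive and integrable. The damping is smooth, equals 1 near $v=0$, and satisfies $1/2\le c\le K$.

Since $V'(x)\,\mathrm{sign}(x)\to\infty$, Theorem 3.1 of Wu (2001) gives non-explosion, a unique invariant probability and (1.2). For a non-explosive process, a positive integrable solution of $L^\dagger p=0$ is invariant (Echeverría (1982)). Thus $\mu$ is proportional to $p$.

**Step 4: slow observables.** Fix a nonzero $\zeta\in C_c^\infty((2,3))$ with $0\le\zeta\le1$. Define
$$u_j=\mathbf 1_{I_j'}(x)\ \zeta\Big(\frac{\log F}{\log f_j}\Big)\ \vartheta\Big(\frac vF-\frac14\Big).$$
This function is smooth. It is supported in $\{v\ge F/2\}$, and on $I_j'$
$$|Lu_j|\le\frac{Kv}{F\log f_j}\mathbf 1_{\{v\ge F/2\}}+K\,\mathbf 1_{\{F/2\le v\le3F/4\}}.$$

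On $I_j'$, (7.2) gives $J_j\ge e^{-V-4F^2}$. For $v\ge F/2$ we have $p_0=40e^{-V-20v^2}$, so
$$\int_{F/2}^\infty(1+v)\,p_0\,dv\le KJ_je^{-F^2}.$$
The stream therefore carries nearly all the mass in this region. For $x\in I_j'$,
$$\int_{3F/4}^\infty p\,dv\asymp\frac{J_j}F,\qquad\int_{F/2}^\infty vp\,dv\le KJ_j,\qquad\int_{F/2}^{3F/4}p\,dv\le KJ_je^{-F/4}.$$

On $I'_j$ we have $dx/F=-4\,d\log F$. Integrating in $x$ gives
$$\mu(u_j)\asymp\mu(u_j^2)\asymp J_j\log f_j,\qquad\mu(|Lu_j|)\le KJ_j .$$
By Dynkin's formula, $\|P_tu_j-u_j\|_1\le t\,\mu(|Lu_j|)$. Consequently
$$\mathbb E[u_j(Z_0)u_j(Z_t)]\ge\Big(1-\frac{Kt}{\log f_j}\Big)\mu(u_j^2).$$

The supports of the $u_j$ are disjoint, so $\mu(u_j)\to0$. For every fixed $t$, the correlation between $u_j(Z_0)$ and $u_j(Z_t)$ therefore tends to 1, and $P_t-\mu$ has norm 1 on $\mathbb L^2(\mu)$. Lemma 4.1, with $t_j=\kappa\log f_j$ and $\lambda_j^2=1/\mu(u_j)$, provides the required $f\in\mathbb L^2(\mu)$. ∎
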